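# Hammerstein System Identification under Output Feedback: the Optimal Non-parametric Rate for Saturating Loops with Finite Memory

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study recovery of the non-linearity of a Hammerstein system whose noise-free output is fed back to its input. Only the random excitation and the noisy output are measured. The dynamics have finite memory, the characteristic has Hölder smoothness $s>1$ and is zero below and constant above a known interval, and the excitation can reach both flat parts. No small-gain condition is imposed.

Up to logarithmic factors, the local minimax rate of convergence from $N$ measurements is shown to be $N^{-s/(\kappa s+1)}$. Here $\kappa$ is the largest $q\le 2$ for which the sensitivities of the output to past inputs have bounded $q$-th moments. A multiresolution algorithm built on Haar averages attains this rate for white or coloured noise, without knowing $\kappa$. The matching lower bound holds at interior points of the class, for Gaussian noise with spectral density bounded away from zero. Every $\kappa\in(0,2]$ occurs, so the optimal rate can be faster than Stone's rate and even faster than $N^{-1/2}$.

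We also show that feedback can be very harmful when the characteristic is rough and does not saturate. For Lipschitz characteristics with a large constant $L$, no method has a worst-case rate better than $N^{-C/\sqrt L}$.

KEY WORDS: Hammerstein system; output feedback; non-parametric identification; minimax rate; multiresolution approximation

## 1. INTRODUCTION

In this paper, we determine how accurately the characteristic of a saturating Hammerstein system can be recovered when the system works in a feedback loop with inaccessible internal signals. The answer differs from the open-loop one already in the exponent of the rate.

Non-parametric identification of open-loop Hammerstein systems goes back to Greblicki and Pawlak,[1,2] who noticed that the characteristic is, up to constants, the regression of output on input. Hasiewicz[3] estimated this regression by the Haar multiresolution approximation (see also Reference 4). He obtained the rate $N^{-1/3}$ for Lipschitz characteristics, with a delay and with coloured noise. He compared it with Stone's optimal rate $N^{-s/(2s+1)}$ for smoothness $s$,[5] and with the parametric rate $N^{-1/2}$. The last section of Reference 3 proposes an extension to more complex block-oriented structures, but names only structures without output feedback. There is a real obstacle here. Under feedback the argument of the non-linearity is hidden and depends on the unknown function, so the regression is no longer the characteristic.

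For saturating loops with finite memory and $s>1$, we prove that the optimal exponent is $s/(\kappa s+1)$, where $\kappa$ is a sensitivity index of the loop (Theorems 1 and 2). Thus Stone's exponent is the right one exactly when the sensitivity is bounded in mean square. Otherwise, rare stretches of the input amplify a small model error until it is visible above the noise. Our algorithm finds these stretches and uses them to double its accuracy repeatedly. Theorem 3 shows that without saturation, and for $s\le1$, the loop can instead conceal its own characteristic.

Feedback structures have mostly been identified through parametric models and linear approximations.[6] Loss of contractivity is known there as a source of difficulty for output-error methods.[7] It is also known that sensitive dependence can improve the estimation of finitely many parameters of a chaotic map.[8,9] Power tails of products of random matrices originate with Kesten,[10] and their role in the separation of randomly driven trajectories is studied in References 11 and 12. Our $\kappa$ is an index of Kesten's type. Exponents of the form $s/(\kappa s+1)$ occur in regression with irregular, one-sided errors,[13] whereas here the noise may be white and Gaussian. We know of no earlier determination of the non-parametric rate for a non-contractive loop with hidden internal signals.

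Sections 2 and 3 describe the system and its sensitivity index. The algorithm is given in Section 4 and its convergence is proved in Section 5. Section 6 contains the lower bounds, Section 7 an example and Section 8 conclusions. Technical proofs are in the appendices.

## 2. THE HAMMERSTEIN SYSTEM WITH OUTPUT FEEDBACK

The system is governed by the equations

$$u_k=x_k-v_k,\qquad v_k=\sum_{p=1}^{P}R_p(u_{k-p}),\qquad y_k=v_k+z_k. \tag{2.1}$$

For $R_p=\lambda_pR$ this is a Hammerstein system with characteristic $R$ and impulse response $\{\lambda_p\}$, closed by negative feedback. Leading coefficients may vanish, so a delay is admitted. Unrelated functions $R_p$ cover parallel connections of Hammerstein branches as well.

We want to recover $\mathbf R=(R_1,\dots,R_P)$ from $\{(x_k,y_k)\}_{k=1}^N$. In the Hammerstein case this gives both subsystems up to the usual scale factor. We write $\|\mathbf R\|=\max_p\sup_u|R_p(u)|$ and put $R_p=0$ for $p>P$.

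Fix $s>1$, $L>0$ and $V>0$. With $r=\lceil s\rceil-1$, let $|g|_s$ be the largest of the numbers $\sup|g^{(i)}|$, $0\le i\le r$, and the Hölder constant of order $s-r$ of $g^{(r)}$ on the real line. We assume the following.

(A) Each $R_p$ vanishes on $(-\infty,0]$ and is constant on $[1,\infty)$. Moreover, $|R_p|_s\le L$ and $\sum_p\sup|R_p|\le V$. The compact class of such $\mathbf R$ is denoted by $\mathcal R$. We call $\mathbf R$ *interior* if these inequalities are strict.

(B) The $x_k$ are independent, with a common unknown density $f$ which is positive and Lipschitz on $[-V,V+1]$. Also $\mathbb P\{x_0\le -V\}>0$ and $\mathbb P\{x_0\ge V+1\}>0$.

(C) The noise is stationary and independent of the input, with $Ez_0=0$ and $\sum_k|Ez_0z_k|<\infty$.

Every Gaussian density satisfies (B). Both the white and the coloured noise of Reference 3 satisfy (C). The constant $L$, and hence the loop gain, can be arbitrarily large.

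Since $|v_k|\le V$, an input $x_k\le -V$ forces $u_k\le0$. After $P$ such inputs in a row the past is forgotten. Hence (2.1) has almost surely a unique solution on the whole time axis, and this solution is stationary. We consider the system in this steady state.

Below, $c$ and $C$ are positive constants which may change from line to line. Unless stated otherwise, they and the meaning of "large $N$" do not depend on $\mathbf R\in\mathcal R$. We put $\beta=\min(1,s-1)$, so that $|R_p'(u)-R_p'(u')|\le L|u-u'|^\beta$. We shall use the standard interpolation inequality

$$\|\mathbf R'-\mathbf S'\|\le C\|\mathbf R-\mathbf S\|^{1-1/s},\qquad \mathbf R,\mathbf S\in\mathcal R. \tag{2.2}$$

It follows from Taylor's formula on intervals of length $\|\mathbf R-\mathbf S\|^{1/s}$.

## 3. THE SENSITIVITY INDEX

Let $\xi_k=\min(1,\max(0,u_k))$. The functions $R_p$ and $R_p'$ take the same values at $\xi_k$ as at $u_k$. We call $(\xi_{k-1},\dots,\xi_{k-P})$ the *state* at time $k$. Given the past, $\xi_k$ has the following density with respect to Lebesgue measure on $(0,1)$ plus unit atoms at $0$ and $1$, evaluated at $v=v_k$:

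$$\pi(0|v)=\mathbb P\{x_0\le v\},\qquad \pi(\xi|v)=f(\xi+v),\qquad \pi(1|v)=\mathbb P\{x_0\ge 1+v\}. \tag{3.1}$$

By (B), $c\le\pi\le C$ and $\pi$ is Lipschitz in $v\in[-V,V]$. The density of a path is a product of factors (3.1), and only the first $P$ of them involve the initial state. Therefore, for each non-negative function $\Phi$ and each state at time $k$,

$$C_0^{-1}E\Phi(\xi_0,\xi_1,\dots)\le E\{\Phi(\xi_k,\xi_{k+1},\dots)\mid \xi_j,\ j<k\}\le C_0E\Phi(\xi_0,\xi_1,\dots), \tag{3.2}$$

with a constant $C_0$ common to all $\mathbf R\in\mathcal R$.

On any finite time window, define lower triangular matrices by

$$D_{k,j}=-R'_{k-j}(\xi_j)\ \ (k>j),\qquad D_{k,k}=0,\qquad K=(I-D)^{-1}. \tag{3.3}$$

Then $K_{k,k}=1$, and $K_{k,j}$ depends only on $\xi_j,\dots,\xi_{k-1}$. Differentiating (2.1) gives $K_{k,j}=-\partial v_k/\partial x_j$ for $k>j$. The *sensitivity index* of the loop is

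$$\kappa=\kappa(\mathbf R)=\sup\Big\{q\in(0,2]:\ \sup_{k\ge1}E\,|\partial v_k/\partial x_0|^q<\infty\Big\}. \tag{3.4}$$

**Lemma 1**

Let (A) and (B) hold.

(a) We have $\kappa\ge\kappa_0$, where $\kappa_0>0$ depends only on $P$, $L$ and a lower bound for $\mathbb P\{x_0\le-V\}$.

(b) We have $E|K_{k,0}|^\kappa\le C$ for all $k$, and $\kappa$ is upper semicontinuous on $\mathcal R$.

(c) If $\kappa<2$, then for all $t>1$ and $n\ge1$,

$$\mathbb P\Big\{\max_{0\le j\le k\le n}|K_{k,j}|\ge t\Big\}\ge ct^{-\kappa}-Ce^{-cn}.$$

*Proof:* See Appendix A.

## 4. IDENTIFICATION ALGORITHM

The idea is as follows. Suppose that $\kappa<2$ and that a model of accuracy $\delta$ is available. About $N\delta^\kappa$ times in the record, the loop amplifies the model error by a factor close to $1/\delta$. Each such event measures that error with noise of order about $\delta$. The error is nearly constant on cells somewhat shorter than $\delta^{1/s}$. The model can therefore be improved as long as $N\delta^{\kappa+1/s}$ is large.

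Put

$$n=\lceil\log^2N\rceil,\qquad \eta=n^{-A},\qquad B=1+PL,$$

where $A\ge14/\kappa_0$ is a fixed number, on which constants may depend. Let $|K|$ be the matrix of absolute values of the entries of $K$. Let $\Omega$ have ones strictly below the diagonal and zeros elsewhere. The finite sum

$$H=\sum_{r\ge1}\eta^r(|K|\Omega)^r|K| \tag{4.1}$$

will control the linearization error. Like $K_{k,j}$, the entry $H_{k,j}$ depends only on $\xi_j,\dots,\xi_{k-1}$.

From the first half of the inputs, compute the histogram with $n^2$ equal cells on $[-V,V+1]$ and the frequencies of the two tails. Substituting them in (3.1) gives an estimate $\hat\pi$. Divide the second half of the record into $n^2$ *groups*, each of

$$M=\big\lfloor N/(2n^2(2P+n+1))\big\rfloor$$

disjoint *blocks* of length $2P+n+1$. Inside a block, time runs from $-2P$ to $n$.

The algorithm starts with the model $\hat{\mathbf R}=0$ and with $\delta=V$. Each stage uses $n$ fresh groups and has six steps. Quotients with zero denominator are set to zero.

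*Step 1 (scale).* Let $m=\lceil\log_2(n\delta^{-1/s})\rceil$ and divide $[0,1]$ into $2^m$ dyadic cells. If $M2^{-m}\delta^2\ge n^{10}$, call the stage *plain* and put $t=1$. Otherwise call it *amplified* and put $t=\eta^{1/\beta}/(n^2\delta)$.

*Step 2 (selection).* A block has type $\emptyset$ if $x_k\le-V$ for all $-2P\le k<0$. For $1\le p\le P$ and a cell $I$, it has type $(p,I)$ if the same holds except that $x_{-p}\in I$. Discard all other blocks. In a retained block the state at time $0$ is known exactly: it is zero, except that $\xi_{-p}=x_{-p}$ for type $(p,I)$.

*Step 3 (simulation).* Run the model from that state with the inputs of the block. This gives $\hat v_k$, $\hat\xi_k$ and the model's matrices $\hat K$, $\hat H$. Let $\tau$ be the first $k\ge0$ with $|\hat K_{k,0}|\ge t$. Call the block a *burst* if $\tau\le n$ and

$$|\hat K_{k,j}|\le Bt,\qquad \hat H_{k,j}\le t/n^2\qquad(0\le j\le k\le\tau). \tag{4.2}$$

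At a plain stage every retained block is a burst, with $\tau=0$.

*Step 4 (stopping).* Let $Q$ be the number of bursts of type $\emptyset$ in the first group of the stage. If $Q2^{-m}(t\delta)^2<n^9$, stop and return $\hat{\mathbf R}_N=\hat{\mathbf R}$.

*Step 5 (Haar averages).* For each burst compute

$$Y=\frac{y_\tau-\hat v_\tau}{\hat K_{\tau,0}},\qquad \Gamma_j=\frac{\hat K_{\tau,j}}{\hat K_{\tau,0}},\qquad W=\prod_{k=0}^{P-1}\frac{\hat\pi\big(\hat\xi_k\,\big|\,\sum_{i=1}^{k}\hat R_i(\hat\xi_{k-i})\big)}{\hat\pi(\hat\xi_k\,|\,\hat v_k)},$$

where $\Gamma_j=0$ for $j>\tau$. For each type $T$ and each group, form $\sum WY/\sum W$ over the bursts of type $T$. Let $\mu_T$ be the median of these $n$ ratios. Likewise, let $\hat\gamma_j$ be the median of the group averages of $\Gamma_j$ over bursts of type $\emptyset$. Define step functions, successively for $p=P,\dots,1$, by

$$\hat\chi_p(u)=\mu_{(p,I)}-\mu_\emptyset-\sum_{j=1}^{P-p}\hat\gamma_j\hat\chi_{p+j}(u),\qquad u\in I. \tag{4.3}$$

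*Step 6 (update).* Replace $\hat{\mathbf R}$ by a member of $\mathcal R$ nearest to $\hat{\mathbf R}+\hat\chi$ in the uniform norm on $[0,1]$, chosen measurably. Replace $\delta$ by $\delta/2$.

The weight $W$ removes the influence of $x_{-p}$ on the distribution of the amplifying path. Taking medians of averages is a standard device,[14] which lets us work with finite noise variance only.

## 5. CONVERGENCE OF THE ALGORITHM

Let $N$ be large. At every stage $t\delta\le\max(1,V)$. Since $Q\le M$, passing Step 4 implies $2^m\le M$, and so $\delta\ge N^{-s}$. The algorithm therefore stops after $O(\log N)\le n$ stages, and always $\delta\ge N^{-s}/2$. At an amplified stage,

$$\delta^{2+1/s}\le Cn^{14}/N,\qquad\text{whence}\quad \delta\le N^{-1/3}\quad\text{and}\quad 1<t\le1/\delta\le2N^s. \tag{5.1}$$

Let $z_{i,k}$ be the noise at time $k$ of the $i$-th block of a group. With probability at least $1-C/n$, for all groups and all $0\le k\le n$,

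$$\sup|\hat\pi/\pi-1|\le Cn^{-2},\qquad \sum_{i=1}^M z_{i,k}^2\le n^4M,\qquad \Big|\sum_{i=1}^M z_{i,k}\Big|\le n^2\sqrt M. \tag{5.2}$$

Indeed, by Chebyshev's inequality all input frequencies are within $n^{-4}$ of their means, except with probability $Cn^{10}/N$. Together with (B) this gives the first bound. By (C) and Markov's inequality, each of the $2n^2(n+1)$ noise bounds fails with probability at most $Cn^{-4}$.

We analyse a stage conditionally on the whole noise sequence and on the inputs used before that stage. Then $\hat{\mathbf R},\hat\pi,\delta,m,t$ are fixed, and the inputs of the new blocks are independent. Let $\rho$ be the probability that the model started from the zero state produces a burst, and put

$$\Lambda=M2^{-m}\rho\,(t\delta)^2 .$$

**Lemma 2**

Suppose that (5.2) holds, $\|\hat{\mathbf R}-\mathbf R\|\le\delta$ and $N$ is large.

(a) If the stage is amplified and $\kappa(\mathbf R)<2$, then $\rho\ge c\,t^{-\kappa(\mathbf R)}/n$.

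(b) If $\Lambda\ge n^7$, then with conditional probability at least $1-n^{-2}$, Steps 5 and 6 give a model within $\delta/2$ of $\mathbf R$.

*Proof:* See Appendix B.

**Theorem 1**

Let (A)–(C) hold. There is a constant $C$ such that, for all large $N$ and all $\mathbf R\in\mathcal R$,

$$\mathbb P\Big\{\|\hat{\mathbf R}_N-\mathbf R\|>(\log N)^C\,N^{-s/(\kappa(\mathbf R)s+1)}\Big\}\le \frac{C}{\log^2N}.$$

*Proof:* Assume (5.2) and consider a stage with $\|\hat{\mathbf R}-\mathbf R\|\le\delta$, as is the case initially. The count $Q$ is binomial with mean $M\rho\,\mathbb P\{x_0\le-V\}^{2P}$. If $\Lambda<n^7$, Markov's inequality shows that Step 4 is passed with probability at most $n^{-2}$. If $\Lambda\ge n^{10}$, Chebyshev's inequality shows that the algorithm stops with probability at most $n^{-2}$.

Combine this with Lemma 2(b). With probability at least $1-2n^{-2}$, the stage either stops with $\Lambda<n^{10}$ or produces a model within $\delta/2$ of $\mathbf R$. Summing over stages, with probability at least $1-C/n$ the last stage has $\|\hat{\mathbf R}_N-\mathbf R\|\le\delta$ and $\Lambda<n^{10}$.

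A plain stage has $\rho=1$ and $\Lambda\ge n^{10}$, so the last stage is amplified. For $\kappa=2$ the assertion now follows from (5.1). For $\kappa<2$, Lemma 2(a) gives $\rho\ge c\delta^\kappa/n$, and $\Lambda<n^{10}$ yields

$$\delta^{\kappa+1/s}\le Cn^{19+2A/\beta}/N. \qquad\square$$

## 6. OPTIMAL RATE OF CONVERGENCE

The rate in Theorem 1 cannot be improved by more than logarithmic factors, even at a single point and near a given system.

**Theorem 2**

Let (A)–(C) hold, and let the noise be Gaussian with spectral density bounded away from zero. Fix an interior $\mathbf R$, a point $a\in(0,1)$ and a non-zero vector $(\lambda_1,\dots,\lambda_P)$. There are functions $\psi_N\to0$ uniformly such that, for large $N$,

$$\psi_N(a)\ge(\log N)^{-C}N^{-s/(\kappa(\mathbf R)s+1)},\qquad \tilde{\mathbf R}=(R_p+\lambda_p\psi_N)_{p\le P}\in\mathcal R,$$

and the total variation distance between the laws of the data under $\mathbf R$ and $\tilde{\mathbf R}$ tends to zero. Consequently, under one of these two systems, any estimate of the $p$-th characteristic at $a$ errs by at least $|\lambda_p|\psi_N(a)/2$ with probability at least $1/2-o(1)$.

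*Proof:* See Appendix C.

If $\mathbf R$ is a Hammerstein system with impulse response $\{\lambda_p\}$, then so is $\tilde{\mathbf R}$. Thus knowledge of the dynamics does not improve the exponent.

**Corollary**

Under the assumptions of Theorem 2, let $r^*=s/(\kappa(\mathbf R)s+1)$. If $r<r^*$, the probability that the uniform error of the algorithm exceeds $N^{-r}$ tends to zero, uniformly over some neighbourhood of $\mathbf R$ in $\mathcal R$. If $r>r^*$, no estimate has this property on any neighbourhood.

*Proof:* Use Theorem 1 with the upper semicontinuity of $\kappa$, and Theorem 2. □

In a block of type $(p,I)$ we have $y_0=R_p(x_{-p})+z_0$. Saturation thus always supplies an ordinary regression sample, also for rough characteristics. Without saturation the situation can be much worse.

**Theorem 3**

Consider $v_{k+1}=R(x_k-v_k)$, $y_k=v_k+z_k$, with any independent identically distributed input and independent standard white Gaussian noise. Let $0<s\le1$, and admit all characteristics with $0\le R\le1$ and $|R(u)-R(u')|\le L|u-u'|^s$. Fix a point $a$. For large $N$ there are two admissible characteristics, each with a steady state, whose values at $a$ differ by at least $\epsilon_N$ and whose data laws are at total variation distance $o(1)$. Here

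(a) $\epsilon_N=N^{-C/\sqrt L}$ if $s=1$ and $L\ge L_0$, with absolute constants $C$ and $L_0$;

(b) $\epsilon_N=c(\log N)^{-2s/(1-s)}$ if $s<1$, with $c>0$ depending on $s$ and $L$.

*Proof:* See Appendix C.

In open loop the Lipschitz exponent is $1/3$ whatever the value of $L$.[3] By part (a), under feedback no positive exponent is valid for all $L$.

## 7. EXAMPLE

If $\sum_p\sup|R_p'|\le1$, then $|K_{k,j}|\le1$ by induction. Small-gain loops therefore have $\kappa=2$.

Now let $v_k=R(u_{k-d})$, and let $f$ equal a constant $f_0$ on $[-V,V+1]$. Then $K_{k,0}=0$ unless $d$ divides $k$, and successive conditioning gives $E|K_{id,0}|^q=(f_0\int_0^1|R'|^q)^i$. Hence

$$\kappa=\max\Big\{q\in(0,2]:\ f_0\int_0^1|R'(u)|^q\,du\le1\Big\}. \tag{7.1}$$

Take the input uniform on $[-2,3]$, $V=3/2$ and $s=2$. For $g\ge1$, let $R$ be the limiter equal to $\sin^2(\pi gu/2)$ on $[0,1/g]$ and constant on each side, with $L$ large enough. Formula (7.1) gives:

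| Steepness | Index | Optimal exponent |
|---|---|---|
| $g\le40/\pi^2$ | $\kappa=2$ | $2/5$ (Stone's) |
| $g>40/\pi^2$ | $\kappa<2$ | above $2/5$ |
| $g\ge21$ | $\kappa<3/2$ | above $1/2$ |
| $g\to\infty$ | $\kappa\to1$ | tends to $2/3$ |

Every index $q\in(0,2]$ occurs, for every $s>1$, if $L$ is large enough. Let $\psi$ be a smooth non-zero function of period $1$ which vanishes near the integers. Put $R(u)=b\,\psi(gu)/g$ on $[0,1]$, with $g$ a large integer and $b>0$ chosen so that $f_0b^q\int_0^1|\psi'|^q=1$. The expression in (7.1) is convex in the exponent and is below $1$ near zero, so $\kappa=q$. As $\kappa\to0$, the optimal exponent approaches $s$, which is the exponent for interpolation of noise-free samples.

## 8. CONCLUDING REMARKS

For the systems of Section 2, the main conclusions are these.

1. The optimal exponent under Gaussian noise with spectral density bounded away from zero depends only on $s$ and $\kappa$. It exceeds $1/2$ exactly when $\kappa<2-1/s$.
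2. The algorithm uses only $P,s,L,V$ and a lower bound for $\mathbb P\{x_0\le-V\}$. It does not need $\kappa$, the delay, the input density or the noise spectrum.
3. Haar averages suffice for every $s>1$, because they are applied to the error of a smooth model.

The results have the following limitations.

1. The logarithmic factors are not sharp and the constants are large. The algorithm establishes attainability and is not tuned for short records.
2. Infinite impulse responses and smooth non-saturating characteristics are not covered.
3. Theorem 3 is a lower bound only. We do not know whether the order $L^{-1/2}$ of its exponent is attainable.

## APPENDIX A

### A. Proof of Lemma 1

Define a $P\times P$ matrix $J(\xi)$ by $(J(\xi)\zeta)_l=\zeta_{l+1}-R_l'(\xi)\zeta_1$, where components of index above $P$ are zero. Let $\Pi_k=J(\xi_{k-1})\cdots J(\xi_0)$, and use the operator norm induced by the maximum norm. For $\zeta(k)=\Pi_k\zeta(0)$, induction gives

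$$\zeta_l(k)=\zeta_{l+k}(0)-\sum_{i=0}^{k-1}R'_{l+k-1-i}(\xi_i)\,\zeta_1(i).$$

Taking $l=1$ shows that $\zeta_1(k)=\sum_{0\le j<P}K_{k,j}\zeta_{j+1}(0)$. Hence

$$|K_{k,0}|\le\|\Pi_k\|\le C\Big(1+\max_{0\le j\le i<k}|K_{i,j}|\Big). \tag{A.1}$$

Also $\|\Pi_k\|\le B^k$ and $J(0)^P=0$. Any $P$ consecutive inputs not exceeding $-V$ therefore annihilate the product, so

$$\mathbb P\{\Pi_k\ne0\}\le\big(1-\mathbb P\{x_0\le-V\}^P\big)^{\lfloor k/P\rfloor}\le Ce^{-ck}. \tag{A.2}$$

Write $b_k(q)=E|K_{k,0}|^q$.

*(a)* We have $b_k(q)\le CB^{kq}e^{-ck}$, which is bounded for $q\le c/\log B$.

*(b)* The entry $K_{k+l,0}$ is a sum of products of entries of $D$ over increasing index paths from $0$ to $k+l$. For $k,l\ge1$, the paths through $k$ contribute $K_{k+l,k}K_{k,0}$, which vanishes if $\xi_k=0$. The other paths contribute a quantity $K^\circ$ which does not involve $\xi_k$.

At most $P+1$ factors of the path density involve $\xi_k$. So the conditional probability of $\xi_k=0$, given the initial state and the other coordinates, is at least $c$. It follows that $b_{k+l}(q)\ge cE|K^\circ|^q$. By (3.2), for all $q\in(0,2]$,

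$$b_k(q)b_l(q)\le C_0E|K_{k+l,0}-K^\circ|^q\le C_1b_{k+l}(q).$$

Iteration gives $b_{ik}(q)/C_1\ge(b_k(q)/C_1)^i$. For $q<\kappa$ the left side is bounded in $i$, so $b_k(q)\le C_1$. By dominated convergence the same holds at $q=\kappa$.

Thus $\kappa(\mathbf R)\ge q$ if and only if $b_k(q)\le C_1$ for all $k\ge1$. Each $b_k(q)$ is continuous in $\mathbf R$. This follows from (2.2) and bounded convergence, since the trajectory is computed in finitely many steps from the last run of $P$ inputs not exceeding $-V$. The set $\{\kappa\ge q\}$ is therefore closed.

*(c)* Let $\sigma$ be the smaller of $n$ and the first $k$ with $\max_{0\le j\le k}|K_{k,j}|\ge t$. Then $\sigma\ge1$, and $\{\sigma=k\}$ is determined by $\xi_0,\dots,\xi_{k-1}$. By (A.1), $\|\Pi_k\|\le Ct$ for $k\le\sigma$. We claim that

$$C_0E\|\Pi_\sigma\|^\kappa\ge1. \tag{A.3}$$

Otherwise $\theta=C_0E\|\Pi_\sigma\|^q<1$ for some $q\in(\kappa,2)$. Restart the rule defining $\sigma$ repeatedly, obtaining times $0=\sigma_0<\sigma_1<\cdots$. By (3.2), $E\|\Pi_{\sigma_i}\|^q\le\theta^i$. For $\sigma_i\le k<\sigma_{i+1}$ we have $|K_{k,0}|\le Ct\|\Pi_{\sigma_i}\|$. Hence $b_k(q)\le(Ct)^q\sum_i\theta^i$ for every $k$, contradicting $q>\kappa$.

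From (A.3), $\mathbb P\{\Pi_\sigma\ne0\}\ge ct^{-\kappa}$. If the level $t$ is not reached, then $\sigma=n$. Now (A.2) completes the proof. □

### B. Perturbation bounds

Let $\tilde D$ be strictly lower triangular, and let $\tilde K=(I-\tilde D)^{-1}$. Then $\tilde K=\sum_{r\ge0}(K(\tilde D-D))^rK$. Consequently, if the entries of $\tilde D-D$ with indices in $[j,k]$ are at most $\eta$ in absolute value,

$$|\tilde K_{k,j}-K_{k,j}|\le H_{k,j}. \tag{A.4}$$

For $0<q\le2$ the functional $[X]_q=(E|X|^q)^{1/2}$ is subadditive. This follows from Minkowski's inequality for $q\ge1$ and from subadditivity of $|x|^q$ for $q<1$.

**Lemma A1**

Let $q\in[\kappa_0,2]$. Suppose a system in $\mathcal R$ satisfies $E|K_{k,0}|^q\le C$ for $k\le n$. Then, for large $N$,

$$E\max_{0\le j\le k\le n}H_{k,j}^q\le C'n^{-6}.$$

*Proof:* The largest entry of $(|K|\Omega)^r|K|$ is at most the sum of the products $\prod_{i=0}^r|K_{k_i,j_i}|$ over

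$$0\le j_0\le k_0<j_1\le k_1<\dots<j_r\le k_r\le n.$$

There are at most $(n+1)^{2r+2}$ products. Their factors depend on successive disjoint time intervals, so by (3.2) each product has $q$-th moment at most $(C_0C)^{r+1}$. Since $\eta^{q/2}\le n^{-7}$,

$$[\max H]_q\le\sum_{r\ge1}n^{-7r}(n+1)^{2r+2}(C_0C)^{(r+1)/2}=O(n^{-3}).\qquad\square$$

**Lemma A2**

Let $\mathbf R,\hat{\mathbf R}\in\mathcal R$ satisfy $\|\mathbf R'-\hat{\mathbf R}'\|\le\eta/2$. Drive both systems by the same inputs from the same state at time $0$, and mark quantities of the second system by hats. Put

$$\chi=\mathbf R-\hat{\mathbf R},\qquad F_j=\sum_{p=1}^P\chi_p(\hat\xi_{j-p}),\qquad\varepsilon_0=(\eta/2L)^{1/\beta}.$$

If $\sum_{j=0}^k(|\hat K_{k,j}|+\hat H_{k,j})|F_j|\le\varepsilon_0$ for all $0\le k<k_0$, then for $0\le k\le k_0$,

$$\Big|v_k-\hat v_k-\sum_{j=0}^k\hat K_{k,j}F_j\Big|\le\sum_{j=0}^k\hat H_{k,j}|F_j|. \tag{A.5}$$

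*Proof:* Let $\Delta_k=v_k-\hat v_k=\hat u_k-u_k$. The mean value theorem applied to $R_p(u_j)-R_p(\hat u_j)$ gives the exact equation $\Delta=F+\tilde D\Delta$, where $\tilde D$ is strictly lower triangular and

$$|\tilde D_{k,j}-\hat D_{k,j}|\le L|\Delta_j|^\beta+\eta/2.$$

At $k=0$ we have $\Delta_0=F_0$, which is (A.5). If (A.5) holds before time $k\le k_0$, then $|\Delta_j|\le\varepsilon_0$ for $j<k$. The last displayed bound is then at most $\eta$ for all indices up to $k$, and (A.4) gives (A.5) at time $k$. □

## APPENDIX B

### A. Proof of Lemma 2(a)

Write $\kappa=\kappa(\mathbf R)$. Let $\hat{\mathbb P}$ and $\hat E$ refer to the steady state of the model. In this part we regard $K,H,\hat K,\hat H$ as functions of one path $(\xi_0,\dots,\xi_n)$, and take maxima over $0\le j\le k\le n$.

From the zero state, the path densities of the system and the model differ by a factor of at most $(1+C\delta)^{n+1}$. This is bounded by (5.1). By (3.2), the path laws under $\mathbb P$ and $\hat{\mathbb P}$ are therefore within constant factors of each other.

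By (2.2) and (5.1), $\|\mathbf R'-\hat{\mathbf R}'\|\le\eta/2$, so $|\hat K-K|\le H$ entrywise. Lemmas 1(b) and A1 give $\hat E|\hat K_{k,0}|^\kappa\le C$ for $k\le n$. Lemma A1 thus applies to the model too, and

$$\hat{\mathbb P}\{\max\hat H>t/n^2\}\le Cn^{-2}t^{-\kappa}. \tag{B.1}$$

By Lemma 1(c), Lemma A1 and $t\le2N^s$,

$$\hat{\mathbb P}\{\max|\hat K|\ge t\}\ge c\big(\mathbb P\{\max|K|\ge2t\}-\mathbb P\{\max H>t\}\big)\ge c't^{-\kappa}.$$

On the event on the left, choose $(j,k)$ with $|\hat K_{k,j}|\ge t$ and $k$ minimal. All earlier rows have entries below $t$ in absolute value. Since $\hat K=I+\hat D\hat K$, the entries of row $k$ are at most $Bt$ in absolute value. So the path shifted by $j$ has $\tau=k-j\le n$ and satisfies the first condition in (4.2).

By stationarity, these two properties hold for the unshifted path with probability at least $c't^{-\kappa}/(n+1)$. Subtract (B.1), and pass to the zero initial state by (3.2). □

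### B. Proof of Lemma 2(b)

*1. Linearization.* Let $\chi=\mathbf R-\hat{\mathbf R}$, so that $|F_j|\le P\delta$. In a burst of an amplified stage, (4.2) bounds the sums in the hypothesis of Lemma A2 by $Cnt\delta=C\eta^{1/\beta}/n\le\varepsilon_0$. Hence the noise-free part $Y^0=(v_\tau-\hat v_\tau)/\hat K_{\tau,0}$ of $Y$ equals $\sum_j\Gamma_jF_j+O(\delta/n)$. At a plain stage $Y^0=F_0$ exactly.

For type $(p,I)$, separating the contribution of the initial state gives

$$Y^0=\sum_{j=0}^{P-p}\Gamma_j\chi_{p+j}(x_{-p})+\Theta+O(\delta/n),\qquad\Theta=\sum_{j=1}^{\tau}\Gamma_j\sum_{i=1}^{j}\chi_i(\hat\xi_{j-i}). \tag{B.2}$$

For type $\emptyset$ the first sum is absent. We have $\Gamma_0=1$, $|\Gamma_j|\le B$ and $|\Theta|\le Cn\delta$. These variables, and the event of a burst, are functions of $(\hat\xi_0,\dots,\hat\xi_n)$ alone.

*2. Expectations.* Let $E^*$ refer to the model path started from the zero state and conditioned on a burst. Put $\gamma_j=E^*\Gamma_j$ and $\bar\chi_i(I)=E\{\chi_i(x_0)\mid x_0\in I\}$, and define

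$$\bar\mu_\emptyset=E^*\Theta,\qquad\bar\mu_{(p,I)}=E^*\Theta+\sum_{j=0}^{P-p}\gamma_j\bar\chi_{p+j}(I). \tag{B.3}$$

Fix a type $T$. Let $w$ equal $W$ on bursts of type $T$ and zero on other blocks, and let $\alpha=Ew$.

If $\hat\pi$ were replaced by $\pi$, multiplication by $W$ would turn the conditional density of the model path, given $x_{-p}$, into its density from the zero state. By (5.2), using $\hat\pi$ changes $W$ by a factor $1+O(n^{-2})$. Since $|Y^0|+|\bar\mu_T|\le Cn\delta$, formula (B.2) yields

$$0\le w\le C,\qquad\alpha\ge c2^{-m}\rho,\qquad|Ew(Y^0-\bar\mu_T)|\le C\alpha\delta/n.$$

The noise is fixed by conditioning. Its contribution to the expectation of the group sum $\sum_iw_i(Y_i-\bar\mu_T)$ is

$$\sum_{k=0}^nE\Big\{\frac{w\,1\{\tau=k\}}{\hat K_{k,0}}\Big\}\sum_{i=1}^Mz_{i,k}.$$

By (5.2), this is at most $\alpha n^2\sqrt M/t$ in absolute value. Since $M(t\delta)^2\ge n^7$, that is at most $M\alpha\delta/n$.

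*3. Variances.* By independence of the blocks, (5.2), $t\delta\le C$ and $\Lambda\ge n^7$,

$$\operatorname{var}\sum_iw_i(Y_i-\bar\mu_T)\le CM\alpha\,(n^2\delta^2+n^4t^{-2})\le C'(M\alpha)^2\delta^2n^{-3}.$$

Also $\operatorname{var}\sum_iw_i\le CM\alpha$ and $M\alpha\ge cn^7$. By Chebyshev's inequality, the ratio computed in one group is within $C\delta/n$ of $\bar\mu_T$, except with probability $C/n$. In the same way, a group average of the bounded variable $\Gamma_j$ is within $1/n$ of $\gamma_j$, except with probability $C/n$.

The groups are conditionally independent, so a median violates the corresponding bound with probability at most $2^n(C/n)^{n/2}\le2^{-n}$. The condition $\Lambda\ge n^7$ implies $2^m\le M$, so there are at most $CN$ medians. All the bounds therefore hold with probability at least $1-n^{-2}$.

*4. Update.* Compare (4.3) with (B.3). Since $\gamma_0=1$ and $|\hat\gamma_j|\le B$, downward induction on $p$ gives $|\hat\chi_p-\bar\chi_p(I)|\le C\delta/n$ on each cell $I$. By (2.2), the oscillation of $\chi_p$ on a cell is at most $C\delta^{1-1/s}2^{-m}\le C\delta/n$.

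Thus $\hat{\mathbf R}+\hat\chi$ is within $C\delta/n$ of $\mathbf R$ on $[0,1]$. Because $\mathbf R\in\mathcal R$, the new model is within $2C\delta/n\le\delta/2$ of $\mathbf R$. □

## APPENDIX C

### A. Proof of Theorem 2

We use the two-point method.[15] Take a smooth function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)=1$. Put

$$h=(Nn^{5+2A/\beta})^{-1/(\kappa s+1)},\qquad\delta=h^s/n,\qquad\psi_N(u)=\delta\,\psi((u-a)/h).$$

Then $\psi_N(a)$ has the required size and $|\psi_N|_s\le C/n$. For large $N$, we have $\tilde{\mathbf R}\in\mathcal R$ and $\|\tilde{\mathbf R}'-\mathbf R'\|\le\eta/2$. Constants may now depend on $\lambda$.

Drive both systems by the same input sequence. With $K,H,\xi$ belonging to $\mathbf R$, define

$$S=\delta\sum_{0\le j\le k\le n}(|K_{k,j}|+H_{k,j})\sum_{p=1}^P|\lambda_p|\,1\{|\xi_{j-p}-a|\le h\}.$$

Each indicator has expectation at most $Ch$ and is determined before time $j$. By (3.2), Lemmas 1(b) and A1, and subadditivity of $[\,\cdot\,]_\kappa$,

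$$ES^\kappa\le Cn^4h\delta^\kappa.$$

Except with probability $Ce^{-cn}$, there are $P$ consecutive values not exceeding $-V$ among $x_0,\dots,x_{n-1}$. After them both systems are in the zero state. Apply Lemma A2 from that moment, with $\mathbf R$ as the hatted system. If $S\le\varepsilon_0$, it gives $|\tilde v_n-v_n|\le S$. Otherwise we use $|\tilde v_n-v_n|\le2V$. Since $\kappa\le2$ and $\varepsilon_0\le1$, in both cases $(\tilde v_n-v_n)^2\le C(S/\varepsilon_0)^\kappa$. Hence

$$E(\tilde v_n-v_n)^2\le Cn^{4+2A/\beta}h^{\kappa s+1}+Ce^{-cn}=o(1/N).$$

Given the whole input sequence, the two output vectors are Gaussian with a common covariance matrix whose eigenvalues are at least $c$. By joint stationarity, the Kullback–Leibler divergence between the data laws is at most $CNE(\tilde v_n-v_n)^2\to0$. Pinsker's inequality completes the proof. □

### B. Proof of Theorem 3

We construct a density with the Strang–Fix property,[16] familiar from scaling functions, which is also bounded below on its support. The construction follows the classical argument for positive quadrature at equidistant nodes.[17] It is combined with moment matching for Gaussian mixtures.[18]

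*1. The density.* The $L^1$ Markov inequality[19] states that $\int_0^1|w'|\le Cj^2\int_0^1|w|$ for polynomials $w$ of degree at most $j$, with $C$ absolute. Hence there is an absolute integer $C_2$ such that, for $j\ge1$ and $\ell=C_2j^2$,

$$\int_0^\ell|w'|\le\frac13\int_0^\ell|w|.$$

Fix $t\in[0,1)$. Suppose $w(t+i)\ge0$ for $i=0,\dots,\ell-1$, and let $\Sigma$ be the sum of these values. Comparing on unit intervals, with all integrals over $[0,\ell]$,

$$\Big|\int w-\Sigma\Big|\le\int|w'|,\qquad\int|w|\le\Sigma+\int|w'|.$$

Thus $\int|w'|\le\Sigma/2$ and $\int w\ge\Sigma/2$. By Farkas' lemma, the functional $w\mapsto\int w-\Sigma/2$ is a non-negative combination of the evaluations at the points $t+i$. So there are numbers $g(t+i)\ge1/(2\ell)$ with

$$\sum_{i=0}^{\ell-1}g(t+i)\,w(t+i)=\frac1\ell\int_0^\ell w\qquad(\deg w\le j). \tag{C.1}$$

Choosing the solution of least Euclidean norm makes $g$ measurable. Taking $w=1$ shows that $g$ is a probability density on $[0,\ell]$, and that a variable with this density has a uniform fractional part. By (C.1), its first $j$ conditional moments given the fractional part are those of the uniform law on $[0,\ell]$.

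*2. The systems.* The quantile function $G^{-1}$ of $g$ is $2\ell$-Lipschitz. Let $\phi(u)=G^{-1}(2\operatorname{dist}(u,\mathbb Z))$. This function has period $1$, is $4\ell$-Lipschitz, and has $\phi(0)=0$ and $\phi(1/2)=\ell$. It maps a uniform phase to a variable with density $g$. For $h>0$ define

$$R^{(i)}(u)=h\,\phi\big((u-a)/h+i/2\big),\qquad i=0,1.$$

These functions take values in $[0,h\ell]$ and differ by $h\ell$ at $a$. In either system, $v_{k+1}$ depends on $v_k$ only through the fractional part $\vartheta_k$ of $v_k/h$. If $\vartheta_k$ is uniform, then $v_{k+1}/h$ has density $g$, whatever the fixed value of $x_k$. Taking $v_1/h$ with density $g$, independent of the inputs and noise from time $1$ on, therefore gives a steady state.

*3. Indistinguishability.* Let $\nu$ be the convolution of the uniform law on $[0,h\ell]$ with the standard normal density $\varphi$. Expand $\varphi(\cdot-v)$ in $v$ to order $j$ in $L^1$. Since $\|\varphi^{(j+1)}\|_1\le\sqrt{(j+1)!}$, the remainder has norm at most $\varepsilon=(h\ell)^{j+1}$ for $0\le v\le h\ell$. By (C.1), whenever $v_k/h$ has density $g$, the law of $(y_k,\vartheta_k)$ is within total variation $\varepsilon$ of $\nu\otimes U$, where $U$ is uniform on $[0,1)$.

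Condition on the inputs. We claim that the law of $(y_1,\dots,y_k,\vartheta_k)$ is within $k\varepsilon$ of $\nu^{\otimes k}\otimes U$. This holds for $k=1$. For the induction step, replace that law by $\nu^{\otimes k}\otimes U$, at a cost of $k\varepsilon$. Then $v_{k+1}/h$ has density $g$ and is independent of $y_1,\dots,y_k$, so one more step costs at most $\varepsilon$. The data laws of the two systems are consequently within $2N\varepsilon$ of each other.

*4. Parameters.* For (a), let $L\ge L_0=4C_2$, $j=\lfloor(L/4C_2)^{1/2}\rfloor$ and $h\ell=N^{-1/j}$. Then $4\ell\le L$, $1/j\le C/\sqrt L$ and $N\varepsilon=N^{-1/j}\to0$.

For (b), the Hölder constant of $R^{(i)}$ is at most $4\ell h^{1-s}$. Let $j=\lceil\log N\rceil$ and $h=(L/4\ell)^{1/(1-s)}$. Then $h\ell$ is of order $(\log N)^{-2s/(1-s)}$, and again $N\varepsilon\to0$. □
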